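# A Staircase of Efficiency Bounds for Models with Nonlinear Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study i.i.d. and Markov models whose density depends smoothly on values and integrals of a one-dimensional functional parameter. The parameter is only assumed to be Hölder continuous, with an arbitrary exponent $s\in(0,1]$. In the Markov case the transition density is bounded away from zero and infinity. We introduce information operators of higher order, and show that the operator of order $q=\max\{1,\lfloor 1/(2s)\rfloor\}$ gives a lower bound for the local minimax variance of linear forms. At the jump points $s=1/4,1/6,\dots$ the Hölder radius has to tend to infinity. If the model is identified and this operator is invertible, a single estimator attains the bound for all linear forms, for any fixed number of observed variables. Under these conditions the classical bound is attained for $s>1/4$, while for $s\le 1/4$ the parametric rate survives with a constant that can be larger. In a proportional hazard model the classical bound is multiplied by $1+1/4+\dots+1/q^2$.

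**Keywords:** Nonlinear Dependence, Efficiency Bound, Bhattacharyya Information, Low Regularity.

**JEL classification:** C14, C22.

## 1 Introduction

In many models of financial risk, dependence is summarized by one unknown curve $A$. This curve may be:

i) the effect of an observed factor on the hazard of a duration;

ii) the default probability shared by a group of firms, as a function of the state of their sector;

iii) the canonical direction that carries the serial dependence of a Markov process.

The quantities of interest are often weighted averages $(g,A)=\int g'A$, called linear forms, and economic theory rarely says how smooth $A$ is. We ask how accurately a linear form can be estimated from $T$ observations when $A$ is only known to be Hölder continuous with exponent $s$.

Gagliardini and Gouriéroux (2007) set up a general theory for such constrained nonparametric families. They derive the efficiency bound $(g,I^{-1}g)$, where $I$ is the information operator, and obtain it as the asymptotic variance of a minimum chi-square estimator. Their bandwidth conditions for efficiency can be met only if the density has more than $d$ derivatives, where $d$ is the number of observed variables.

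Three other lines of work require less smoothness. Sieve likelihood methods (Shen, 1997; Chen et al., 2009) usually need an estimator of the curve that converges faster than $T^{-1/4}$, that is $s>1/2$. Quadratic corrections reach $s>1/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Robins et al., 2008), and for the functionals of unrestricted densities studied there the parametric rate is lost below this value. Finally, estimating equations can be made orthogonal to order $q$ (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024). They need the preliminary rate $o(T^{-1/(2q+2)})$, that is $s>1/(2q)$. Such orthogonality has a cost, which Escanciano and Terschuur (2026) study at order two. It is also known that classical bounds can be unattainable without smoothness (Ritov and Bickel, 1990; Robins and Ritov, 1997). To our knowledge, none of these results identifies the smallest attainable variance when $s<1/4$.

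In this paper we determine it. We define bounds $V_1(g)\le V_2(g)\le\cdots$, of which $V_1$ is the bound of Gagliardini and Gouriéroux, and put

$$q(s)=\max\{1,\lfloor 1/(2s)\rfloor\}.$$

We assume that the density depends smoothly on values and integrals of $A$, and that transition densities are bounded above and below. Then no estimator improves on $V_{q(s)}$ uniformly over a Hölder ball (Proposition 5). At $s=1/4,1/6,\dots$ this holds as the radius of the ball tends to infinity. If moreover the model is identified and the information operator of order $q(s)$ is invertible, one estimator attains $V_{q(s)}$ for every $g\in L^2$ (Proposition 4). The efficiency bound is thus a step function of $s$, and the location of the steps does not depend on $d$. The estimator reaches the variance of order $q$ as soon as $s>1/(2q+2)$, where orthogonalization alone requires $s>1/(2q)$.

The steps have a simple origin. Between neighbouring observations, at distance about $1/T$, the curve can oscillate with amplitude $T^{-s}$. The data see these oscillations as omitted heterogeneity. Its moment of order $l$ has size $T^{-ls}$, and so it acts as an additional nuisance parameter exactly when $l\le 1/(2s)$.

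Several ingredients are borrowed. Higher derivatives of the likelihood go back to Bhattacharyya (1946), and their link with small heterogeneity appears in Chesher (1991). Removing bias with multilinear statistics is the method of Robins et al. (2008), which we use in the split-sample form of Koltchinskii and Li (2023). Product priors with controlled moments appear in Lepski et al. (1999). What is new is the exact bound, the path of priors that proves it, and the estimator that reaches it.

Section 2 describes the models and Section 3 the information operators. Section 4 constructs the estimator, and Section 5 proves its efficiency. Section 6 concludes and lists what is not covered. The proofs are in the Appendices.

## 2 Models with a rough one-dimensional functional parameter

The parameter is a function $A:[0,1]\to\mathbb R^\nu$. It may be subject to finitely many restrictions that fix the values $(e_i,A)$, where the $e_i$ are bounded and linearly independent, and $(\cdot,\cdot)$ is the inner product of $L^2[0,1]$. We put $H=\{h\in L^2:(e_i,h)=0\text{ for all }i\}$.

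The set $\mathcal A$ of admissible parameters is a bounded set of continuous functions satisfying the restrictions, and is relatively open for $\|\cdot\|_\infty$. For $0<s\le1$ we write $[A]_s=\sup_{v\ne w}|A(v)-A(w)|/|v-w|^s$. Constants $C$ may change from line to line, and depend neither on $T$ nor on the parameter value.

### 2.1 Assumptions on the density

Assumption A.1 means that one of the following two conditions holds.

**Assumption A.1.IID:** *The variables $X_1,\dots,X_T$ are i.i.d. with positive density $f(x;A)$ with respect to a fixed measure. There are known functions $W_1(x),\dots,W_d(x)$ with values in $[0,1]$, called sites, whose joint Lebesgue density is at most $C$.*

**Assumption A.1.TS:** *The process $X_0,\dots,X_T$ is a stationary Markov chain on $[0,1]^d$, with transition density $1/C\le f(x\mid y;A)\le C$. The sites of a group of observations are their coordinates.*

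The sites are the points at which the density evaluates $A$. For $B,B+h\in\mathcal A$, let $\ell_t=\ell_t(B,h)$ be the ratio $f(X_t;B+h)/f(X_t;B)$, or the corresponding ratio of transition densities.

A *monomial* in $h$, at a data value $z$ with sites $W_i$, is an expression

$$\prod_i h(W_i)^{\alpha_i}\int\kappa(z,w_1,\dots,w_b)\prod_{j=1}^b h(w_j)^{\beta_j}\,dw_1\cdots dw_b ,\tag{1}$$

where $\alpha_i,\beta_j\in\mathbb N^\nu$ are multi-indices, $\beta_j\neq0$ and $b\ge0$. Its *degree* is $\sum|\alpha_i|+\sum|\beta_j|$. Its *points* are the integration variables and the sites with $\alpha_i\ne0$.

Fix an integer $q\ge1$.

**Assumption A.2:** *For each data value, $f$ is $q$ times continuously differentiable in $A$ along finite-dimensional affine subspaces. There is $r_0\in(0,1)$ such that, for $B,B+h\in\mathcal A$ and $\|h\|_\infty\le r_0$, the variable $\ell_t-1$ is a sum of at most $C$ monomials of degrees $1,\dots,q+1$, plus a remainder. The kernels $\kappa$ do not depend on $h$. They are bounded by a function $M_B\ge1$ of the data, and the remainder is bounded by $M_B\|h\|_\infty^{q+2}$. Here $E_B[M_B^4\mid W_1,\dots,W_d]\le C$ in the IID case, and $M_B\le C$ in the TS case.*

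This carries to higher order the decomposition of the score into a local and an integral part in Gagliardini and Gouriéroux (2007). By Taylor's formula it holds for

$$f(x;A)=F\Big(x,A(W_1),\dots,A(W_d),\int\chi(x,w,A(w))\,dw\Big),\tag{2}$$

and for transition densities of the same form. It suffices that $F\ge1/C$ and that $F$ and $\chi$ have bounded derivatives up to order $q+2$ in the arguments involving $A$, on convex sets containing these arguments.

### 2.2 Examples

In the examples $\nu=1$.

**i) Proportional hazard.** The factor $W$ is uniform on $[0,1]$. Given $W$, the duration $Y$ is exponential with hazard $e^{A(W)}$. With $U=Ye^{B(W)}$ we have $\ell=\exp\{h(W)-U(e^{h(W)}-1)\}$. Assumption A.2 holds for every $q$, with $r_0=1/16$ and $M_B=Ce^{U/8}$.

**ii) Defaults in a group of firms.** Given a uniform factor $W$, $N$ firms default independently with probability $P(W)=e^{A(W)}$, which is bounded away from 0 and 1. We observe $W$ and the default indicators $Y_1,\dots,Y_N$.

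**iii) Truncated model.** The variable $Y$ has a known law, with $Y\ge y_0>0$ and $\Pr(Y\ge1)>0$. Given $Y$, the site $W$ is drawn from a latent density $f^*$ on $[0,1]$, conditioned on $W\le Y$. The density $f^*$ is bounded away from zero and infinity. We consider two parameterizations: $A=f^*$ with $\int A=1$, and $f^*\propto e^A$ with $\int A=0$.

**iv) Markov process with one canonical direction.** The transition density is $1+A(x)A(y)$, with $\int A=0$ and $\|A\|_\infty<a<1$. The sign of $A$ is fixed by the condition $(e,A)>b$, for given $e\in L^2$ and $b>0$.

Examples ii) to iv) have the form (2). The last two come from Gagliardini and Gouriéroux (2007).

## 3 The information operators

### 3.1 Scores of higher order

Define

$$Z_t=X_t,\quad \Delta_t=\ell_t-1\quad\text{(IID)},\qquad Z_t=(X_t,X_{t-1},X_{t-2}),\quad \Delta_t=\ell_{t-1}(\ell_t-1)\quad\text{(TS)}.$$

The factor $\ell_{t-1}$ is needed because the value of $A$ at a site of $X_{t-1}$ enters two consecutive transitions.

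Products of monomials are monomials, so $\Delta_t$ has an expansion as in Assumption A.2. The sum of its monomials with exactly one point is linear in the functions $m_\alpha(h)=h^\alpha/\alpha!$. Replacing these by arbitrary functions $c_\alpha\in L^2$ defines the *score*

$$S_Bc(Z_t)=\sum_i\gamma_i(Z_t)'c(W_i)+\int\gamma(Z_t,w)'c(w)\,dw,\qquad |\gamma_i|,\,|\gamma|\le CM_B .\tag{3}$$

Let $\mathbb H_q$ be the space of $c=(c_\alpha)_{1\le|\alpha|\le q}$ in $L^2$ whose first-order block $c_{(1)}=(c_\alpha)_{|\alpha|=1}$ belongs to $H$. Missing components are set to zero in (3).

**Lemma 1:** *Under Assumptions A.1 and A.2, for $c\in\mathbb H_q$, the sequence $S_Bc(Z_t)$ is a martingale difference sequence under $B$, and $E_B(S_Bc)^2\le C\|c\|_2^2$. It does not depend on the expansion chosen in Assumption A.2.*

Proof. See Appendix 1. ∎

The *information operator of order $q$* is the operator on $\mathbb H_q$ defined by $(c,I_{q,B}\tilde c)=E_B[S_Bc\,S_B\tilde c]$. The associated bound is

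$$V_q(g;B)=\sup_{c\in\mathbb H_q}\big\{2(g,c_{(1)})-(c,I_{q,B}c)\big\}\in[0,\infty].\tag{4}$$

It is nondecreasing in $q$. The operator $I_{1,B}$ is the usual (conditional, restricted) information operator, so $V_1$ is the classical bound.

**Assumption A.3:** *The map $B\mapsto I_{q,B}$ is continuous from the uniform norm to the operator norm.*

This holds for the models (2), because the functions in (3) and the density of $Z_t$ are then uniformly Lipschitz in $B$.

The last two assumptions are used only for the estimator. We say that the model has *local degree at most $p$* if no multi-index of length larger than $p$ occurs in the monomials of $\ell_t$, nor, in the TS case, in the product of a monomial of $\ell_{t-1}$ and a monomial of $\ell_t$.

**Assumption A.4:** *For some $p\le q$ we have $(c,I_{p,B}c)\ge\|c\|_2^2/C$ for all $c\in\mathbb H_p$ and $B\in\mathcal A$. Either $p=q$, or the model has local degree at most $p$.*

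**Assumption A.5:** *Different elements of $\mathcal A$ give different laws to $Z_t$.*

For $q=1$, Assumption A.4 is the usual invertibility of the information operator. Let $J_B$ be the orthogonal projection on $\mathbb H_p$ followed by $I_{p,B}^{-1}$, and let $\bar g=(g,0,\dots,0)$. In both cases of Assumption A.4,

$$V_q(g;B)=(\bar g,J_B\bar g).\tag{5}$$

### 3.2 Examples

All four examples are identified. In the first two, the likelihood ratio has the form $\ell=1+\sum_{n\ge1}G_n\xi^n$. Here $\xi=h+O(h^2)$ is a fixed power series in $h=h(W)$, and the $G_n$ are orthogonal given $W$, with variances $\sigma_n^2(W)$.

In the series of $\xi^n$, replace $h^l/l!$ by $c_l$ for $l\le q$ and by zero for $l>q$, and call the result $y_n$. The map $c\mapsto(y_1,\dots,y_q)$ is given by a constant invertible triangular matrix. If $h=\sum b_n\xi^n$ is the inverse series, then

$$(c,I_{q,B}c)=\sum_{n\le q}\int\sigma_n^2y_n^2,\qquad c_1=\sum_{n\le q}b_ny_n,\qquad V_q(g;B)=\sum_{n\le q}b_n^2\int\frac{g^2}{\sigma_n^2}.$$

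**i) Proportional hazard.** With $\xi=1-e^{-h}$, the ratio $\ell$ is the generating function of the Laguerre polynomials in $U$, which are orthonormal. Thus $\sigma_n=1$ and $b_n=1/n$. Assumptions A.3 and A.4 hold for every $q$, and

$$V_q(g;B)=\|g\|_2^2\sum_{n=1}^q\frac1{n^2}.\tag{6}$$

**ii) Defaults.** With $\xi=e^h-1$ we have $\ell=\prod_i\{1+\xi(Y_i-P)/(1-P)\}$. Hence $\sigma_n^2=\binom Nn\{P/(1-P)\}^n$ and $|b_n|=1/n$. For $q\le N$, Assumption A.4 holds and

$$V_q(g;B)=\sum_{n=1}^q\frac{1}{n^2\binom Nn}\int g^2\Big(\frac{1-P}{P}\Big)^n .$$

For $q>N$ the bound is infinite unless $g=0$.

**iii) Truncated model.** For $A=f^*$ the local degree is one. The observations with $Y\ge1$ give $(c,I_{1,B}c)\ge\Pr(Y\ge1)\int c_1^2/B$. So Assumption A.4 holds with $p=1$, and $V_q=V_1$ for every $q$.

For $f^*\propto e^A$ we find $S_Bc=\bar c(W)-E_B[\bar c(W)\mid Y]$, where $\bar c=c_1+\dots+c_q$. Assumption A.4 holds for $q=1$, again because of the observations with $Y\ge1$. Taking $c_2=-c_1$ shows that $V_2(g;B)=\infty$ for every nonconstant $g$.

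**iv) Canonical direction.** The stationary law is uniform and the local degree is two. At $Z_t=(x,y,z)$,

$$S_Bc=\frac{c_1(x)B(y)+B(x)c_1(y)}{f(x\mid y)}+\frac{2B(x)c_2(y)B(z)}{f(x\mid y)f(y\mid z)} .$$

The two terms are orthogonal because $\int B(z)dz=0$. Their variances are at least $\|B\|_2^2\|c_1\|_2^2/C$ and $\|B\|_2^4\|c_2\|_2^2/C$, and $\|B\|_2\ge b/\|e\|_2$. So Assumption A.4 holds for every $q$, and $V_q=V_1$.

## 4 A local moment estimator

In this section Assumptions A.1 to A.5 hold. The parameter belongs to a known set $\Theta\subset\mathcal A$, compact for the uniform norm, with $\sup_{A\in\Theta}[A]_s<\infty$. A *block* is a set of consecutive dates. In the TS case, different blocks are separated by $\lceil\log^2T\rceil$ unused dates.

### 4.1 Estimating the powers of the error

Let $\Pi_K$ denote averaging over $K$ equal cells of $[0,1]$. Given $B\in\Theta$ and a block of $n$ dates, let $\hat u$ be the step function, with components indexed by $1\le|\alpha|\le p$, such that

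$$(c,\hat u)=\frac1n\sum_{t\in\text{block}}S_B(J_B\Pi_Kc)(Z_t)\qquad\text{for all }c.\tag{7}$$

Call a $b$-linear map $Q$ between spaces of vector functions on $[0,1]$ *tame* if it has two properties:

- $\|Q(v_1,\dots,v_b)\|_\infty\le C\prod_i\|v_i\|_\infty$;
- $Q$ extends to an operator of norm at most $C$ from the Hilbert tensor product $(L^2)^{\otimes b}$ to $L^2$.

The second property says that the form $(c,Q(\cdot,\dots,\cdot))$ has a kernel of $L^2$-norm at most $C\|c\|_2$. Compositions of tame maps are tame, since tensor products of bounded operators are bounded.

**Lemma 2:** *Let $A,B\in\Theta$, $h=A-B$ and $\|h\|_\infty\le r\le r_0$. Put $m=(m_\alpha(h))_{1\le|\alpha|\le p}$ and $m^+=(m_\alpha(h))_{|\alpha|=q+1}$. There are tame maps $Q^+,Q_2,\dots,Q_{q+1}$, which depend only on $B$ and $K$ and take values in the range of $\Pi_K$, such that:*

*i) in uniform norm,*

$$E_A\hat u=m+\sum_{b=2}^{q+1}Q_b(m,\dots,m)+Q^+m^++O(r^{q+2}+K^{-s}),$$

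*with $Q^+=0$ if $p<q$;*

*ii) $\mathrm{Var}_A(c,\hat u)=n^{-1}\big[(\Pi_Kc,J_B\Pi_Kc)+O(r\|c\|_2^2)\big]$.*

*The constants do not depend on $K$ or $n$.*

Proof. See Appendix 2.1. ∎

### 4.2 A preliminary estimator

Iterating the correction $B\mapsto B+\hat u_{(1)}$ gives the one-dimensional nonparametric rate, up to logarithms.

**Proposition 3:** *Let $r_T=CT^{-s/(2s+1)}\log^2T$, with $C$ large enough. There is an estimator $\tilde A_T$, based on $O(T/\log T)$ observations and with values in a finite subset of $\Theta$, such that*

$$\sup_{A\in\Theta}P_A\big(\|\tilde A_T-A\|_\infty>r_T\big)=O(T^{-a})\qquad\text{for every }a>0.$$

Proof. See Appendix 2.2. ∎

### 4.3 Definition of the estimator

Take $B=\tilde A_T$ and

$$K=\lceil T^{1/s}\rceil,\qquad n=\lfloor T/\log T\rfloor,\qquad k=\lfloor T/\log^3T\rfloor .$$

The two kinds of bias in Lemma 2 are removed separately.

**i) Terms with several points.** Let $\mathcal G_1(u)=u$ and

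$$\mathcal G_{i+1}(u)=u-\sum_{b\ge2}Q_b(\mathcal G_i(u),\dots,\mathcal G_i(u)).$$

The map $\mathcal G=\mathcal G_{q+1}$ is the identity plus a bounded number of tame terms of degree at least two. We estimate $\mathcal G(E_A\hat u)$ by inserting in each argument of each term a statistic (7), computed from its own block of $n$ dates. Repeating this with new blocks gives $\hat m^1,\dots,\hat m^{q+1}$.

One more estimate $\hat m^0$ is formed in the same way, except that its linear term $\hat u^0$ uses all the remaining dates. Their number is $n_0=T-O(T/\log T)$.

**ii) The power of order $q+1$.** Estimating $m^+$ from a score of order $q+1$ would raise the variance to $V_{q+1}$. We deduce it instead from the lower powers. For $|\alpha|=q+1$, with the convention $m_0=1$, define

$$\mathcal N_\alpha(m)=-\sum_{\beta\le\alpha,\ \beta\ne\alpha}m_\beta\,\frac{(-\Pi_km_{(1)})^{\alpha-\beta}}{(\alpha-\beta)!}.$$

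The binomial formula gives

$$m_\alpha(h)-\mathcal N_\alpha(m(h))=\frac{(h-\Pi_kh)^\alpha}{\alpha!}=O(k^{-s(q+1)}).\tag{8}$$

Each term of $\mathcal N$ is a product of at least two and at most $q+1$ factors. Let $\hat{\mathcal N}$ be obtained by using $\hat m^i$ in the $i$-th factor. This step is omitted if $p<q$.

The estimator is

$$\hat A_T=B+\big[\hat m^0-Q^+\hat{\mathcal N}\big]_{(1)} .\tag{9}$$

It is reset to $B$ if the correction has $L^2$-norm larger than $T\sqrt K$.

### 4.4 Asymptotic distribution

**Proposition 4:** *Let Assumptions A.1 to A.5 hold, with $2s(q+1)>1$. Then, for every $g\in L^2$,*

$$\limsup_{T\to\infty}\ \sup_{A\in\Theta}\Big\{T\,E_A(g,\hat A_T-A)^2-V_q(g;A)\Big\}\le0,$$

*and, under every $A\in\Theta$,*

$$\sqrt T\,(g,\hat A_T-A)\xrightarrow{d}N\big(0,V_q(g;A)\big).$$

Proof. See Appendix 2.3. ∎

The estimator does not depend on $g$. It is heavily undersmoothed and is meant for linear forms. The curve itself is estimated by $\tilde A_T$.

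## 5 Nonparametric efficiency for linear forms

### 5.1 The efficiency bound

For $A_0\in\mathcal A$ and $g\in L^2$, define the local minimax risk

$$\mathcal R_T(\varepsilon,R)=\inf_{\hat G}\ \sup\Big\{T\,E_A\big[\hat G-(g,A)\big]^2:\ A\in\mathcal A,\ \|A-A_0\|_\infty\le\varepsilon,\ [A-A_0]_s\le R\Big\},$$

where the infimum is over all estimators.

**Proposition 5:** *Let Assumptions A.1 to A.3 hold.*

*i) If $q=1$ or $2sq<1$, then $\liminf_T\mathcal R_T(\varepsilon,R)\ge V_q(g;A_0)$ for all $\varepsilon,R>0$.*

*ii) If $2sq=1$, then $\lim_{R\to\infty}\inf_{\varepsilon>0}\liminf_T\mathcal R_T(\varepsilon,R)\ge V_q(g;A_0)$.*

Proof. See Appendix 3. ∎

No invertibility is required, and the bound may be infinite.

### 5.2 Efficiency of the local moment estimator

The order $q=q(s)$ satisfies the conditions of both propositions. This gives the main result.

**Theorem 6:** *Let $0<s\le1$, let Assumptions A.1 to A.5 hold with $q=q(s)$, and let $A_0\in\mathcal A$ satisfy $[A_0]_s<\infty$. If $s\notin\{1/4,1/6,1/8,\dots\}$, then for every $R>0$ and $g\in L^2$,*

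$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\mathcal R_T(\varepsilon,R)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathcal R_T(\varepsilon,R)=V_{q(s)}(g;A_0).$$

*For $s\in\{1/4,1/6,1/8,\dots\}$, both limits tend to $V_{q(s)}(g;A_0)$ as $R\to\infty$. In either case the estimator (9) attains the bound for all $g$.*

Proof. For small $\varepsilon$, the set in the definition of $\mathcal R_T(\varepsilon,R)$ is a compact subset of $\mathcal A$ with bounded Hölder seminorms. Apply Proposition 4 to any admissible $\Theta$ that contains it. By (5) and Assumptions A.3 and A.4, $V_q(g;\cdot)$ is continuous at $A_0$, which gives the upper bound. Proposition 5 gives the lower bound. ∎

In the proportional hazard model, formula (6) gives the following ratios of the exact bound to the classical one.

| $s$ | $(1/4,1]$ | $(1/6,1/4]$ | $(1/8,1/6]$ | $(1/10,1/8]$ | $s\to0$ |
|---|---|---|---|---|---|
| ratio | $1$ | $5/4$ | $49/36$ | $205/144$ | $\pi^2/6$ |

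The limit $\pi^2/6$ is the conditional variance of $\log Y$, which is unbiased for $-A(W)$ up to a known constant.

In the default model the bound is finite for $s>1/(2N+2)$. For $s<1/(2N+2)$, no estimator of a nonzero linear form has mean squared error $O(1/T)$ uniformly on a Hölder ball.

In the truncated model with $A=f^*$, and in the Markov model iv), the classical bound is attained for every $s>0$. In the truncated model with $f^*\propto e^A$, it is attained for $s>1/4$, while for $s<1/4$ and nonconstant $g$ the uniform rate $1/T$ is impossible.

## 6 Concluding remarks

In a constrained nonparametric family, roughness of the functional parameter need not destroy the parametric rate for linear forms. It adds the moments of the unresolved oscillations as nuisance parameters, one order at a time, and the operators $I_{q,B}$ measure their cost exactly.

The results have limits. Our assumptions require much less smoothness of the curve than those of Gagliardini and Gouriéroux (2007), but the two sets of assumptions are not nested. We need more derivatives of the density with respect to $A$, and transition densities bounded above and below. We make no claim for their Archimedean, stochastic unit root and dynamic proportional hazard examples. The estimator uses the knowledge of $s$ and $\Theta$.

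Two cases remain open. If $V_q$ is finite but Assumption A.4 fails, we have only the lower bound. At $s=1/(2q)$ with $q\ge2$ and a fixed radius $R$, we know only that the limits in Theorem 6 lie between $V_{q-1}$ and $V_q$.

## Appendix 1: Scores of higher order

Let $\mathcal F_t$ be generated by the observations up to date $t$. Put $t^-=t-1$ in the IID case and $t^-=t-2$ in the TS case.

### A.1.1 The stationary density

Under Assumption A.1.TS, Doeblin's argument gives $\varrho<1$ such that the stationary density $\mu_B$ and the $n$-step transition density satisfy

$$1/C\le\mu_B\le C,\qquad |f^{(n)}(x\mid y;B)-\mu_B(x)|\le C\varrho^n.\tag{a.1}$$

Hence functions of $Z_t$ and $Z_{t+n}$ have correlation at most $C\varrho^n$. Also, the joint law of the blocks in Section 4 is within $O(T^{-a})$ of the product of their laws in total variation, for every $a$.

Let $A=B+h$, and let $D$ be the operator with kernel $f(x\mid y;A)-f(x\mid y;B)$. Let $G$ be the identity plus the operator with the bounded kernel $\sum_{n\ge1}\{f^{(n)}(x\mid y;B)-\mu_B(x)\}$. With operators acting on densities from the right, stationarity gives

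$$\mu_A=\mu_B+\mu_ADG .$$

Iterate this identity $q+2$ times. Multiplying monomials, or integrating out some of their sites, gives monomials. Therefore $\mu_A/\mu_B-1$ has an expansion as in Assumption A.2, with bounded kernels. In particular,

$$|\mu_A/\mu_B-1|\le C\|h\|_\infty.\tag{a.2}$$

In this expansion, and in its product with $\Delta_t$ at the date $t-2$, a point is shared by at most two consecutive transitions. So no multi-index longer than the local degree occurs.

### A.1.2 Localized derivatives

Divide $[0,1]$ into $k$ equal cells with indicators $1_j$. For $\tau\in(0,1/2)$, let $\varphi_j$ be the continuous trapezoidal function supported by cell $j$ that equals one on the central fraction $1-\tau$ of the cell.

Choose Lipschitz functions $\phi_i$ with $(\phi_i,e_{i'})=1\{i=i'\}$. Then $\mathcal Ph=h-\sum_i(e_i,h)\phi_i$ is a bounded projection on $H$. For $\vartheta\in\mathbb R^\nu$, the function $h_j(\vartheta)=\mathcal P(\vartheta\varphi_j)$ is linear in $\vartheta$, and

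$$|h_j(\vartheta)-\vartheta\varphi_j|\le C|\vartheta|/k.\tag{a.3}$$

For $1\le|\alpha|\le q$, let $\eta^\alpha_{jt}$ be the derivative $\partial_\vartheta^\alpha\Delta_t(B,h_j(\vartheta))$ at $\vartheta=0$. Given an array $a=(a_{j\alpha})$, define $c^a\in\mathbb H_q$ by

$$c^a_{(1)}=\mathcal P\sum_ja_{j(1)}\varphi_j,\qquad c^a_\alpha=\sum_ja_{j\alpha}\varphi_j^{|\alpha|}\quad(|\alpha|\ge2).$$

**Lemma A.1:** *Under $B$, with constants that do not depend on $k$ or $\tau$:*

*i) $E[\eta_{jt}^\alpha\mid\mathcal F_{t-1}]=0$;*

*ii) $E\big[(\sum_jb_j\eta^\alpha_{jt})^2\mid\mathcal F_{t^-}\big]\le Ck^{-1}\sum_jb_j^2$ for all $\mathcal F_{t^-}$-measurable $b_j$;*

*iii) $E\big(\sum_{j,\alpha}a_{j\alpha}\eta^\alpha_{jt}-S_Bc^a(Z_t)\big)^2\le Ck^{-1}\max|a_{j\alpha}|^2$.*

Proof. By uniqueness of Taylor polynomials, $\eta_{jt}^\alpha$ is the derivative of the sum of the monomials of $\Delta_t$.

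i) We have $E[\Delta_t\mid\mathcal F_{t-1}]=0$ for all small $\vartheta$, and the remainder has conditional mean $O(|\vartheta|^{q+2})$. So every Taylor coefficient of order at most $q$ has conditional mean zero.

ii) Let $N_{jt}$ be the number of sites in cell $j$, counting those of $X_t$ in the IID case and those of $(X_t,X_{t-1})$ in the TS case. Every monomial of $\Delta_t$ has a point that is one of these sites or an integration variable. By (a.3), a site contributes a factor at most $C(1_j(W_i)+1/k)$, and an integration variable a factor at most $C/k$. Thus $|\eta_{jt}^\alpha|\le CM_B(N_{jt}+1/k)$.

Since $\sum_j(N_{jt}+1/k)\le2d+1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_jb_j\eta_{jt}^\alpha\Big)^2\le CM_B^2\sum_jb_j^2(N_{jt}+1/k).$$

Given $\mathcal F_{t^-}$, the sites counted in $N_{jt}$ have a bounded density. The moment condition on $M_B$ then gives ii).

iii) Consider first a monomial with at least two points. By the bounds just given, its contribution to the sum is at most $CM_B\max|a_{j\alpha}|(1_\Omega+1/k)$, where $\Omega$ is the event that two sites of $Z_t$ fall in the same cell. Moreover $E[M_B^21_\Omega]\le C/k$.

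For the monomials with one point, note that $\partial^\alpha_\vartheta m_\beta(h_j(\vartheta))$ vanishes at zero unless $|\beta|=|\alpha|$. The terms with $|\alpha|=1$ give exactly the block $c^a_{(1)}$. For $|\beta|=|\alpha|\ge2$, by (a.3) the derivative equals

$$1\{\alpha=\beta\}\varphi_j^{|\alpha|}+O(1_j/k+1/k^2).$$

After summation over $j$ the error is uniformly $O(\max|a_{j\alpha}|/k)$, and (3) completes the proof. ∎

### A.1.3 Proof of Lemma 1

The variance bound follows from (3) by conditioning on the sites. Let $c\in\mathbb H_q$ be Lipschitz, and let $a_{j\alpha}$ be the value of $c_\alpha$ at the centre of cell $j$. Then $c^a\to c$ in $L^2$ as $k\to\infty$ and $\tau\to0$. By Lemma A.1, $S_Bc$ is an $L^2$-limit of martingale differences that are defined by the density alone. The Lipschitz elements are dense in $\mathbb H_q$, as is seen by applying $\mathcal P$ to Lipschitz approximations of the first block. The result extends to all $c$ by continuity. ∎

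## Appendix 2: Asymptotic properties of the estimator

By (a.1) we may treat the blocks as independent. This changes probabilities by $O(T^{-a})$ for every $a$. The same is true of risks, since $\|\hat A_T\|_2$ is bounded by a power of $T$.

### A.2.1 Proof of Lemma 2

**i) Expansion of the expected score.** Let $\Gamma=\Delta_t$ in the IID case and $\Gamma=(\mu_A/\mu_B)(X_{t-2})\Delta_t$ in the TS case. By Lemma 1,

$$E_AS_Bc=E_B[\Gamma\,S_Bc],\qquad c\in\mathbb H_p.$$

Define $\psi$ by $(c,\psi)=E_B[\Gamma S_Bc]$ for all $c=(c_\alpha)_{1\le|\alpha|\le p}$ in $L^2$. Then $E_A\hat u=\Pi_KJ_B\psi$.

The variable $\Gamma$ has an expansion as in Assumption A.2, and its monomials with one point are those of $\Delta_t$. Indeed, in the TS case every monomial of $\Delta_t$ has a point coming from $\ell_t-1$, and a nonconstant monomial of $(\mu_A/\mu_B)(X_{t-2})$ adds a different point.

Take a monomial with $b$ points and multiply it by one term of (3). Taking expectations, first conditionally on the sites, gives terms

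$$\int\tilde\kappa\; c_\alpha(w)\,m_{\beta_1}(w_1)\cdots m_{\beta_b}(w_b),\qquad|\tilde\kappa|\le C.\tag{a.4}$$

Here $w_1,\dots,w_b$ are distinct integration variables, and $w$ is either one of them or one further variable. The form (a.4) is at most $C\|c\|_1\prod\|m_{\beta_i}\|_\infty$. For fixed $c$, its kernel in $(w_1,\dots,w_b)$ has $L^2$-norm at most $C\|c\|_2$. So it defines a tame map.

The remainder of $\Gamma$ contributes at most $C\|c\|_1r^{q+2}$. For $b\ge2$, all indices have length at most $p$, either because the degree is at most $q+1$ and $p=q$, or because of the local degree. Hence, in uniform norm,

$$\psi=\tilde Im+\tilde Q^+m^++\sum_{b=2}^{q+1}\tilde Q_b(m,\dots,m)+O(r^{q+2}).\tag{a.5}$$

All maps in (a.5) are tame, and $\tilde Q^+=0$ if $p<q$. The operator $\tilde I$ is defined by $(c,\tilde I\tilde c)=E_B[S_Bc\,S_B\tilde c]$, without restrictions on the first blocks.

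**ii) The operator $J_B$ is tame.** It is bounded on $L^2$ by Assumption A.4. By (a.4),

$$\tilde Iv(w)=\Lambda_0(w)v(w)+\int\Lambda_1(w,w')v(w')\,dw',$$

with bounded matrices $\Lambda_0$ and $\Lambda_1$, and $\Lambda_0$ symmetric. For a fixed vector $x$, apply Assumption A.4 to the projection on $\mathbb H_p$ of $x1_E/|E|^{1/2}$, with $|E|\to0$. These functions tend weakly to zero, so the integral part and the finite-rank effect of the projection vanish. It follows that $\Lambda_0\ge1/C$ almost everywhere.

Now let $v=J_B\phi$ with $\phi$ bounded. The function $\tilde Iv-\phi$ lies in the span of the $(e_i,0,\dots,0)$ and has $L^2$-norm at most $C\|\phi\|_2$. Its uniform norm therefore satisfies the same bound, and so does that of $\int\Lambda_1v$. Solving for $\Lambda_0v$ gives $\|v\|_\infty\le C\|\phi\|_\infty$.

**iii) The mean.** Since $m\in\mathbb H_p$, we have $J_B\tilde Im=m$. Also $[m]_s\le C$, so $\|\Pi_Km-m\|_\infty\le CK^{-s}$. Applying the tame operator $\Pi_KJ_B$ to (a.5) proves part i).

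**iv) The variance.** Put $v=J_B\Pi_Kc$. The likelihood ratio of $Z_t$ differs from one by at most $CM_Br$. Hence

$$E_A(S_Bv)^2=(v,I_{p,B}v)+O(r\|v\|_2^2).$$

Under $A$, split $S_Bv(Z_t)$ into a martingale difference and its conditional mean $E_B[(\ell_t-1)S_Bv\mid\mathcal F_{t-1}]$. The conditional mean has $L^2$-norm $O(r\|v\|_2)$. It is constant in the IID case. In the TS case, by (a.1), its average over the block has variance $O(r^2\|v\|_2^2/n)$. Since $(v,I_{p,B}v)=(\Pi_Kc,J_B\Pi_Kc)$, part ii) follows. ∎

### A.2.2 Proof of Proposition 3

Let $n_1=\lfloor T/\log^4T\rfloor$ and $n_2=\lceil\log^2T\rceil$, and fix a small $r_1\le r_0$.

**i) A starting value.** By Assumption A.2 and (a.2), the law of $Z_t$ is continuous in $A$ for the total variation distance. By compactness and Assumption A.5, there is $\epsilon>0$ such that two laws within $5\epsilon$ have parameters within $r_1$.

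Take a finite $\epsilon$-net of these laws, and for each pair in the net an event that attains their distance. Estimate the probabilities of these events from $n_2$ blocks of one date each. Select the element of the net with the smallest maximal discrepancy.

By Hoeffding's inequality, all frequencies are within $\epsilon$ of the true probabilities, except with probability $Ce^{-n_2/C}$. The selected law is then within $4\epsilon$ of the net point nearest to the truth, and so within $5\epsilon$ of the truth.

**ii) Iteration.** Suppose that the current value $B$ has error $r\le r_1$. Compute $\hat u_{(1)}$ with $K=k_1=\lceil T^{1/(2s+1)}\rceil$ on each of $n_2$ new blocks of $n_1$ dates. Take the median in each cell and coordinate, add it to $B$, and move to the nearest point of a finite $1/T$-net of $\Theta$.

By Lemma 2, $E_A\hat u_{(1)}=A-B+O(r^2+k_1^{-s})$, and each cell value has variance at most $Ck_1/n_1$. By the inequalities of Chebyshev and Hoeffding, all medians are within $C(k_1/n_1)^{1/2}$ of the means, except with probability $Ck_1e^{-n_2/C}$. The new error is then at most

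$$C\big(r^2+T^{-s/(2s+1)}\log^2T\big).$$

Choose $r_1\le1/(2C)$. For large $T$ the errors stay below $r_1$, and after $\lceil\log_2T\rceil$ steps the error is at most $r_T$. The total number of dates used is $O(T/\log T)$. ∎

### A.2.3 Proof of Proposition 4

In steps i) and ii) we condition on $B$, assume $\|A-B\|_\infty\le r=r_T$, and ignore the resetting rule. All bounds are uniform in $A$ and $B$.

**i) Bias.** Write $u=E_A\hat u$ and $u^*=m+\sum_bQ_b(m,\dots,m)$. A tame term of degree at least two has Lipschitz constant $O(r)$ on a uniform ball of radius $Cr$. Induction on $i$ therefore gives $\mathcal G_i(u^*)=m+O(r^{i+1})$. By Lemma 2, the common mean of the $\hat m^i$ is

$$\bar m=\mathcal G(u)=m+Q^+m^++O(r^{q+2}+K^{-s}).$$

The map $\mathcal N$ also has Lipschitz constant $O(r)$ on such a ball. When $p=q$, (8) gives

$$E\hat{\mathcal N}=\mathcal N(\bar m)=m^++O(r^{q+2}+k^{-s(q+1)}+K^{-s}).$$

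In both cases of Assumption A.4 we obtain

$$\|E\hat A_T-A\|_\infty\le C\big(r^{q+2}+k^{-s(q+1)}+T^{-1}\big).$$

The condition $2s(q+1)>1$ is equivalent to $(q+2)s/(2s+1)>1/2$. So the bias is $o(T^{-1/2})$.

**ii) Variance.** Let $\hat v_1,\dots,\hat v_b$ be independent random functions, with means of uniform norm at most $Cr$ and covariance operators of norm at most $C/n$. In a multilinear form, write each $\hat v_i$ as its mean plus a centred part. This gives orthogonal terms, indexed by the set $E$ of arguments that receive a centred part. For $E\neq\emptyset$, the variance of the term is at most $(C/n)^{|E|}\|\kappa_E\|_2^2$, where $\kappa_E$ is the kernel obtained by inserting the means in the other arguments.

For a form $(c,Q(\cdot))$ with $Q$ tame, we have $\|\kappa_E\|_2^2\le C\|c\|_2^2r^{2(b-|E|)}$. The forms in $\mathcal N$ are $\int c\,v_1\prod_{i\ge2}\Pi_kv_i$, possibly with $\Pi_kv_1$ in place of $v_1$. They satisfy

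$$\|\kappa_E\|_2^2\le C\|c\|_2^2\,k^{|E|-1}r^{2(b-|E|)}.\tag{a.6}$$

To see this, absorb the means into $c$ and single out one argument of $E$, namely the first if $1\in E$. If this argument is not averaged, the kernel is $c(w)\prod_i k\,1\{w_i\text{ is in the cell of }w\}$, with $|E|-1$ factors. Its squared norm is $k^{|E|-1}\|c\|_2^2$. Averaging in $w$ can only reduce the norm.

For $b\ge2$, both kinds of form therefore have variance at most

$$C\|c\|_2^2\,n^{-1}(r^2+k/n)=O\big(\|c\|_2^2/(T\log T)\big).\tag{a.7}$$

Apply (a.7) first to the nonlinear terms of the $\hat m^i$. This shows in particular that their covariance operators have norm at most $C/n$. Then apply it to $\hat{\mathcal N}$, using that $Q^+$ is bounded on $L^2$. Together with step i), this gives

$$(g,\hat A_T-A)=(\bar g,\hat u^0-E_A\hat u^0)+\text{a term with second moment }o(1/T).\tag{a.8}$$

By Lemma 2 and (5), the leading term has variance $n_0^{-1}\{V_q(\Pi_Kg;B)+O(r)\}$. Now $\Pi_Kg\to g$ in $L^2$, and $B\mapsto J_B$ is bounded and uniformly continuous on $\Theta$. So this variance is $T^{-1}\{V_q(g;A)+o(1)\}$, uniformly in $A$.

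**iii) Exceptional events.** The correction in (9) is a step function on $K$ cells, with bounded mean and bounded covariance operator. Its expected squared norm is at most $CK$. Resetting thus has conditional probability $O(T^{-2})$, and adds $O(T^{-2})$ to the risk. On the event $\|A-B\|_\infty>r_T$, the loss is at most $CT^2K$, which is negligible by Proposition 3. This proves the risk bound.

**iv) Normality.** Fix $A$, and any sequence of values $B$ with $\|B-A\|_\infty\le r_T$. The leading term in (a.8) is a centred average of $S_Bv_T(Z_t)$, where $v_T=J_B\Pi_K\bar g\to J_A\bar g$ in $L^2$.

Replace $v_T$ by a fixed bounded $v\in\mathbb H_p$. By Appendix 2.1 iv), this changes the normalized average by at most $C\|v_T-v\|_2$ in $L^2$. We have $|S_Bv|\le CM_B$, and $E_AM_B^3\le CE_BM_B^4\le C$.

In the IID case, Lyapunov's theorem gives the limit $N(0,(v,I_{p,A}v))$. In the TS case, the centred conditional means are negligible by Appendix 2.1 iv). The martingale differences are bounded, and by (a.1) their average conditional variance tends in probability to $(v,I_{p,A}v)$. The martingale central limit theorem gives the same limit. Letting $v\to J_A\bar g$ completes the proof. ∎

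## Appendix 3: The efficiency bound

We use the van Trees inequality in the following form (Gill and Levit, 1995). Let $p_\zeta$, $|\zeta|\le\zeta_0$, be positive densities that are continuously differentiable in $\zeta$, with centred scores and Fisher information at most $\mathcal I$. Draw $\zeta$ from the density $\zeta_0^{-1}\cos^2(\pi\zeta/2\zeta_0)$. If $\Psi$ is affine with slope $\Psi'$, every estimator satisfies

$$E\big[\hat G-\Psi(\zeta)\big]^2\ge\frac{\Psi'^2}{\mathcal I+\pi^2/\zeta_0^2}.\tag{a.9}$$

All parameters used below tend uniformly to $A_0$. In the TS case, by (a.2), we may then give $X_0$ the fixed density $\mu_{A_0}$. This multiplies expectations of nonnegative variables by $1+o(1)$.

Fix a Lipschitz element $c\in\mathbb H_q$. Constants may depend on $c$ and $g$. By (4) and density, it suffices to prove the lower bound $2(g,c_{(1)})-(c,I_{q,A_0}c)$.

If $q=1$, apply (a.9) to the line $A_0+\zeta c_{(1)}$ with $\zeta_0=T^{-1/4}$. The information is $T\{(c,I_{1,A_0}c)+o(1)\}$, and the inequality $x^2/y\ge2x-y$ gives the result. From now on $2sq\le1$.

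### A.3.1 A path of priors

Fix $\tau\in(0,1/2)$, put $k=\lceil T/\tau\rceil$, and use the functions $\varphi_j$ of Appendix 1.2. Constants that depend on $\tau$ are written $C_\tau$. Define

$$A_\theta=A_0+\mathcal P\sum_{j=1}^k\theta_j\varphi_j,\qquad\theta_j\in[-\delta,\delta]^\nu .$$

We have $\|A_\theta-A_0\|_\infty\le C\delta$ and $[A_\theta-A_0]_s\le C_\tau\delta k^s$. Take $\delta=Rk^{-s}/C_\tau$. For large $T$, all $A_\theta$ belong to the set that defines $\mathcal R_T(\varepsilon,R)$.

Let $\rho$ be the rescaling to $[-\delta,\delta]^\nu$ of a fixed smooth probability density with compact support in $(-1,1)^\nu$. Let $\upsilon$ be the uniform density on $[-\delta,\delta]^\nu$, and let $c_{j\alpha}$ be the value of $c_\alpha$ at the centre of cell $j$. Given $\zeta$, draw the $\theta_j$ independently with densities

$$\lambda_{j\zeta}=(1-\tau)\rho+\tau\upsilon+\zeta\sum_{1\le|\alpha|\le q}(-1)^{|\alpha|}c_{j\alpha}\partial^\alpha\rho .\tag{a.10}$$

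The last term integrates to zero. It is at most $\tau\upsilon/2$ in absolute value if $|\zeta|\le\zeta_0=\delta^q/C_\tau$, for a suitable $C_\tau$. So (a.10) is a probability density. The weights $\omega_j=\rho(\theta_j)/\lambda_{j\zeta}(\theta_j)$ satisfy

$$0\le\omega_j\le(1-\tau)^{-1},\qquad E\omega_j=1,\qquad E(\omega_j-1)^2\le2\tau.\tag{a.11}$$

Let $L_t(\theta)$ be the likelihood of the observations up to date $t$, and let $p_\zeta=\int L_T(\theta)\prod_j\lambda_{j\zeta}(\theta_j)\,d\theta$. This is a polynomial in $\zeta$ with integrable coefficients, so its score is centred. Differentiate in $\zeta$ and integrate by parts in each $\theta_j$:

$$\partial_\zeta p_\zeta=\int L_T(\theta)\,U_\theta\prod_j\lambda_{j\zeta}(\theta_j)\,d\theta,\qquad U_\theta=\sum_{j,\alpha}a_{j\alpha}\frac{\partial^\alpha_{\theta_j}L_T}{L_T},\quad a_{j\alpha}=\omega_jc_{j\alpha}.$$

By the Cauchy–Schwarz inequality, the Fisher information of $p_\zeta$ is at most the prior mean of $E_{A_\theta}U_\theta^2$.

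### A.3.2 The information along the path

Fix $\theta$ and apply Lemma A.1 with $B=A_\theta$. Put $D^\alpha_{jt}=\partial^\alpha_{\theta_j}L_t/L_t$, so that $D^0_{jt}=1$. The increment of the likelihood ratio at date $t$ is its value at date $t^-$ multiplied by $\Delta_t$. Leibniz's rule gives

$$D^\alpha_{jt}-D^\alpha_{j,t-1}=\sum_{0\ne\beta\le\alpha}\binom\alpha\beta D^{\alpha-\beta}_{jt^-}\,\eta^\beta_{jt}.\tag{a.12}$$

At the first date of the TS case we set $\ell_0=1$, with $\mathcal F_{-1}$ trivial and $L_{-1}=1$. Parts i) and ii) of Lemma A.1 remain true there.

The right side of (a.12) is a martingale difference. Since $T\le k$, Lemma A.1 ii) and induction on $|\alpha|$ give

$$E(D_{jt}^\alpha)^2\le CT/k\le C\tau,\qquad\alpha\ne0,\ t\le T.$$

Multiply (a.12) by $a_{j\alpha}$, which is bounded, and sum over $j$ and $\alpha$. The terms with $\beta\ne\alpha$ have second moment at most $Ck^{-1}\sum_jC\tau=C\tau$, by Lemma A.1 ii). By Lemma A.1 iii), the terms with $\beta=\alpha$ sum to $S_Bc^a(Z_t)$, up to an error with second moment $C/k$. The first date of the TS case contributes $O(1)$. Orthogonality of the increments gives

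$$T^{-1}E_{A_\theta}U_\theta^2\le(c^a,I_{q,A_\theta}c^a)+C\sqrt\tau+o(1),$$

uniformly in $\theta$ and $\zeta$.

By (a.11) and the definition of $\varphi_j$, the prior mean of $\|c^a-c\|_2^2$ is at most $C(\tau+k^{-2})$. With Assumption A.3, the Fisher information of $p_\zeta$ is therefore at most

$$\mathcal I=T\big\{(c,I_{q,A_0}c)+C\sqrt\tau+o(1)\big\}.\tag{a.13}$$

### A.3.3 Proof of Proposition 5

Let $\Psi(\zeta)$ be the prior mean of $(g,A_\theta)$ given $\zeta$. By (a.10) and integration by parts, $\Psi$ is affine with slope

$$\Psi'=\Big(g,\mathcal P\sum_jc_{j(1)}\varphi_j\Big)=(g,c_{(1)})+O(\sqrt\tau+1/k).$$

Since the $\theta_j$ are independent given $\zeta$,

$$E\big[(g,A_\theta)-\Psi(\zeta)\big]^2\le C\delta^2\sum_j\Big|\int\varphi_j\,\mathcal P^*g\Big|^2\le C\delta^2/k=o(1/T).$$

The maximal risk is at least the Bayes risk. By the triangle inequality, (a.9), (a.13) and $x^2/y\ge2x-y$, we obtain

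$$\liminf_T\mathcal R_T(\varepsilon,R)\ge2(g,c_{(1)})-(c,I_{q,A_0}c)-C\sqrt\tau-\limsup_T\frac{\pi^2}{T\zeta_0^2}.$$

The right side does not depend on $\varepsilon$, and $T\zeta_0^2\ge R^{2q}T^{1-2sq}/C_\tau$. The last term is zero if $2sq<1$. It tends to zero as $R\to\infty$ if $2sq=1$. Letting then $\tau\to0$ and taking the supremum over $c$ proves both parts. ∎
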